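# An Approximation Scheme for Kemeny Rank Aggregation with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of aggregating complete rankings of $n$ objects under the Kendall tau distance when $x^*$ objects may be discarded as outliers. In the tournament version of this problem, proposed by Im and Montazer Qaem, a factor of two in the number of outliers is a barrier inherited from vertex cover. We show that the barrier disappears when the comparisons come from rankings. For every fixed $\epsilon>0$ and any number of input rankings, we give a randomized polynomial time algorithm that discards at most $(1+\epsilon)x^*$ objects and costs at most $1+\epsilon$ times the optimum for $x^*$ outliers. If the budget $x^*$ is strict, we obtain the same cost in quasi-polynomial time. Either the extra outliers or the extra time is necessary: under the Exponential Time Hypothesis, no polynomial time algorithm respects the budget and achieves even a ratio of $n^{o(1)}$.

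**Keywords:** Rank aggregation · outliers · approximation schemes · linear programming.

## 1 Introduction

Rank aggregation merges several rankings of the same objects into one. Its standard objective, due to Kemeny [16], counts pairwise disagreements with the input, and it admits a polynomial time approximation scheme (PTAS) [17]. However, one object that the voters place erratically, such as a spam page in a search result, can add $\Omega(n)$ to the objective. The error allowed by an approximation may then exceed all the disagreement among the other objects.

Im and Montazer Qaem [13] proposed to address this by choosing the outliers and the ordering together. Their problem, FASTO, takes a tournament as input. This paper studies their objective when the input is a collection of rankings. For an ordering $\pi$ of some of the objects and a ranking $\sigma$, let $K(\pi,\sigma)$ be the number of pairs in $\pi$ that $\sigma$ orders the other way.

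**The Kemeny Rank Aggregation with Outliers Problem (KRAO).** The input consists of $m$ complete rankings $\sigma_1,\dots,\sigma_m$ of a set $V$ of $n$ objects, and an integer $0\le x^*<n$. A solution is an ordering $\pi$ of a subset of $V$. The omitted objects are its outliers, and
$$\mathrm{cost}(\pi)=\frac1m\sum_{j=1}^m K(\pi,\sigma_j).$$
Let OPT be the least cost of a solution with $x^*$ outliers. A solution is $(\alpha,\beta)$-approximate if it has at most $\alpha x^*$ outliers and costs at most $\beta\cdot\mathrm{OPT}$.

### 1.1 Why Rankings Differ from Tournaments

When no backward edge is allowed, FASTO becomes Feedback Vertex Set in Tournaments, which is at least as hard to approximate as Vertex Cover [22]. Hence $\alpha<2$ is impossible in polynomial time, for every $\beta$, under the Unique Games Conjecture [18]. A recent preprint obtains the same threshold for Vertex Cover from $\mathrm P\ne\mathrm{NP}$ [20].

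In contrast, KRAO with $\mathrm{OPT}=0$ asks for a longest common subsequence of permutations, which is easy to find. The reason is that inconsistencies in rankings are never isolated. A tournament can reverse the pair $(v_1,v_n)$ of an ordering $v_1,\dots,v_n$ and nothing else. A ranking that reverses this pair must also reverse each other $v_i$ with $v_1$ or with $v_n$.

This raises the question of whether the vertex cover barrier returns once OPT is positive. The direct approach does meet it: fixing the best input ranking and applying partial vertex cover [4] gives a $(2,2)$-approximation.

### 1.2 Our Results and Contributions

Our main result is that both factors can be made arbitrarily close to one.

**Theorem 1.** *For every $\epsilon\in(0,1)$, there is a randomized algorithm for KRAO with running time $m^{O(1)}n^{\mathrm{poly}(1/\epsilon)}$ that outputs a $(1+\epsilon,1+\epsilon)$-approximate solution with probability at least $1/2$.*

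The case $x^*=0$ gives a PTAS for Kemeny aggregation. That case is NP-hard [8, 21], so the second $\epsilon$ cannot be dropped.

Im and Montazer Qaem ask whether a constant factor in the cost is achievable with no extra outliers. For tournaments this is NP-hard, by the connection above. For rankings, the next two theorems show that it is possible in quasi-polynomial time but, under the Exponential Time Hypothesis (ETH), not in polynomial time.

**Theorem 2.** *KRAO admits*

- *(a) for every $\epsilon\in(0,1)$, a randomized $(1,1+\epsilon)$-approximation that succeeds with probability at least $1/2$, with running time $m^{O(1)}n^{O(\epsilon^{-4}\log^3 n)}$; and*
- *(b) for every integer $R\ge2$, a deterministic $(1,82R^2)$-approximation with running time $m^{O(1)}n^{O(1+\log n/\log R)}$.*

**Theorem 3.** *Assume ETH. There is a constant $c_0>0$ such that KRAO, with $m$ part of the input, has*

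- *(a) no $(1,\log n)$-approximation with running time $(n+m)^{c_0\log n/\log\log n}$; and*
- *(b) for every sufficiently small constant $\nu>0$, no $(1,n^\nu)$-approximation with running time $(n+m)^{c_0/\nu}$.*

*The same holds for randomized algorithms under randomized ETH.*

Both exponents in Theorem 3 match Theorem 2(b) up to a constant factor. Our algorithms are theoretical: unlike those of [13], they are neither near-linear nor parallel. Two ideas underlie Theorem 1.

*Separating the Cost by Means of Summaries.* We cut one input ranking into blocks at all scales. Given approximate summaries of the optimal solution on a few nearby blocks, we bound the cost between two blocks by a sum of two convex functions, one for each block. The bound holds for every solution and is nearly tight for the optimum. Its error is small relative to OPT, even if OPT is tiny.

*Paying for Summaries with Outliers.* Guessing all summaries takes quasi-polynomial time. We instead predict that every object is kept, and correct the prediction only where it fails. The corrections have total length $O_\epsilon(x^*)$. After discarding $O(\epsilon)x^*$ more objects, each root-to-leaf path of the block tree needs only a constant number of them.

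### 1.3 Other Related Work

The closest works are [13] and the PTAS of Kenyon-Mathieu and Schudy [17], which does not allow outliers. We know of no earlier approximation scheme for KRAO. Constant approximations without outliers appear in [1]. Feedback Vertex Set in Tournaments has a 2-approximation [19], and sorting with corrupted objects is studied in [15]. For $m=2$, KRAO is the sparsest $k$-subgraph problem [24] on permutation graphs, so Theorem 2(a) gives a quasi-polynomial time approximation scheme for that problem.

Several of our tools are borrowed. The pairing of blocks is a well-separated pair decomposition [6], and the random shift follows Arora [2]. The corrections use the potential argument behind weak regularity and boosting [11, 23]. Linear programs over a tree of partial solutions, rounded from the top down, appear in [5, 12]. The triangle inequality was used as a substitute for density in [10], and our dense tokens resemble the good elements in monotonicity testing [9].

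### 1.4 Notation and Organization

Let $[j]=\{1,\dots,j\}$ and $k=n-x^*$. We assume that $n\ge2$ and that $1/\epsilon\ge10$ is an integer. We prove factors $1+O(\epsilon)$ with absolute constants, and the theorems follow by rescaling $\epsilon$.

Let $w(u,v)$ be the fraction of input rankings in which $v$ precedes $u$, with $w(u,u)=0$. The cost of $\pi$ is the sum of $w(u,v)$ over pairs with $u$ before $v$ in $\pi$. Considering each ranking separately gives
$$w(u,z)\le w(u,v)+w(v,z).\tag{1}$$

Fix an optimal ordering $\pi^*$ of a set $S^*$ of $k$ objects. Some input ranking $\rho$ has $K(\pi^*,\rho)\le\mathrm{OPT}$, and thus the restriction of $\rho$ to $S^*$ costs at most $2\,\mathrm{OPT}$. Our algorithms try all $m$ choices, so we assume that $\rho$ is known. We name the objects $1,\dots,n$ in the order of $\rho$.

Sections 2, 3 and 4 prove Theorems 1, 2 and 3, respectively. Section 5 lists open problems.

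## 2 When a Few Extra Outliers Are Allowed

The algorithm has three steps.

**Step 1: Listing Advice.** Build a shifted binary tree of blocks, and list all short pieces of advice that can occur on a path from its root.

**Step 2: Solving a Linear Program.** Choose the advice fractionally so as to minimize an upper bound on the cost.

**Step 3: Final Ordering.** Round the solution from the top down while controlling the number of outliers.

In this section we set
$$N=n,\qquad s=\frac{32}{\epsilon},\qquad \delta=\Big(\frac{\epsilon}{72s^4}\Big)^2,\qquad \theta=\frac\delta7,$$
and we let $\Lambda$ be the least power of two that is at least $s^4/(\epsilon\theta^2)$.

Lemmas 4, 5 and 7 are reused in Section 3. They hold for any $N\le n$, any integer $s\ge16$, any $0<\delta\le1/(3s)$, and any complete binary tree on an interval containing $[N]$. Of the advice, they use only properties (A1) and (A2) below.

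### 2.1 Step 1: Listing Advice

**Tokens.** A *token* $a=(i_a,v_a,\ell_a)\in[N]\times V\times[N]$ consists of a slot, an object and a label. Let $\Omega$ be the set of all tokens. An *assignment* is a set of tokens, at most one per slot, whose objects strictly increase with their slots. It defines an ordering: sort its objects by label, breaking ties by slot. Define
$$c(a,b)=\begin{cases}w(v_a,v_b)&\text{if }\ell_a\le\ell_b,\\ w(v_b,v_a)&\text{otherwise,}\end{cases}\qquad d(a,b)=w(v_a,v_b)+\mathbf 1[\ell_a>\ell_b].$$
Then $c\le d$, and $d$ satisfies the triangle inequality by (1). For token sets $X,Y$, let $c(X,Y)$ be the sum of $c(a,b)$ over $a\in X$ and $b\in Y$ with $i_a<i_b$. Write $c(X)=c(X,X)$, and use the same notation for $d$. The ordering defined by an assignment $Z$ costs exactly $c(Z)$.

In this section, slot $i$ only ever receives object $i$, so empty slots are outliers. Let $i_1<\dots<i_k$ be the slots of $S^*$, and give the $j$th object of $\pi^*$ the label $i_j$. The resulting assignment $Z^*$ has distinct labels, and
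$$c(Z^*)=\mathrm{OPT},\qquad d(Z^*)\le3\,\mathrm{OPT}.\tag{2}$$

**Blocks.** Let $H$ be the least power of two with $H\ge\Lambda n$. For a shift $r\in\{0,\dots,H-1\}$, take the complete binary tree with leaves $r-2H+1,\dots,r+2H$. The algorithm tries every $r$. We identify a node with its interval of leaves. A *block* is a node of length at most $N$ that meets $[N]$. We write $Z_B$ for the tokens of $Z$ whose slots lie in $B$.

The *gap* between two nodes of length $h$ is the distance between their left endpoints divided by $h$. Blocks of equal length are *neighbors* if their gap is at most $2s+1$. In particular, a block is its own neighbor. Two blocks $I,J$ of equal length, with $I$ to the left of $J$, are *linked* if either

- they are leaves with gap at most $s$, in which case the pair is *short*; or
- their gap exceeds $s$ and the gap of their parents does not.

Linked blocks are neighbors. Gaps do not increase towards the root, so every pair of slots $i<j$ lies in $I\times J$ for exactly one linked pair.

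**Summaries.** Let $\mathcal A$ consist of the sets $\{v:w(u,v)>t\}$ and $\{v:w(v,u)>t\}$, for $u\in V$ and real $t$. It has $O(n^2)$ members. A *test* is a set of the form
$$Q=\{a:\ell_a\le\mu,\ v_a\in A\}\cup\{a:\ell_a>\mu,\ v_a\in A'\},\qquad A,A'\in\mathcal A,\quad 0\le\mu\le N.\tag{3}$$
There are $n^{O(1)}$ tests. They include $\Omega$ and, for every token $a$ and real $t$, the sets $\{b:c(a,b)>t\}$ and $\{b:c(b,a)>t\}$, as well as the two analogous sets for $d$.

A *summary* of a block $B$ of length $h$ is a nonnegative vector $f_B$ on the tokens with slots in $B$. We write $f_B(Q)$ for its total weight on $Q$. It is *accurate for $Z$* if
$$\big|f_B(Q)-|Z_B\cap Q|\big|\le\delta h\qquad\text{for every test }Q.$$

**Records.** A *probe* is the intersection of a member of $\mathcal A$ with an interval of $[n]$. A *step of rate $\gamma$* changes a vector in $[0,1]^n$ by adding $\gamma$ to all coordinates in a probe, or subtracting $\gamma$ from all of them, and then truncating to $[0,1]$. A *cell* is an unshifted interval $\{jh+1,\dots,(j+1)h\}$ that meets $[n]$, where $h\le n$ is a power of two. There are two kinds of records.

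- A *correction* consists of a cell $C$, a step of rate $\theta$ whose probe lies in $C$, and an integer time stamp between $1$ and $n/\theta^2$.
- An *explicit summary* belongs to a block $B$ of length $h$. Let $q=\lceil(2\Lambda+1)/\theta\rceil$. Cut the labels within distance $\Lambda h$ of $B$ into at most $q$ intervals of $\lceil\theta h\rceil$ labels each, the last possibly shorter. Let $\mu_j$ be the first label of interval $j$. For each $j$, the record lists at most $(q/\theta)^2$ steps of rate $\theta/q$, which turn the zero vector into a vector $g_j$. The summary puts weight $g_j(i)$ on the token $(i,i,\mu_j)$, for $i\in B\cap[n]$.

For a cell or block $X$, let $X^+$ be $X$ extended by $4s|X|$ on each side. The *home* of $X$ is the smallest node containing $X^+$. A record may be stored only at the home of its cell or block.

**Advice.** The *advice* of a node is a set of records stored there. The advice of a leaf $i\in[n]$ also chooses a token $(i,i,\ell)$ or leaves the slot empty. A *history* of a node consists of its advice and that of all its ancestors. A history is *allowed* if it contains at most $\Lambda^2$ corrections and at most $2\Lambda^3$ explicit summaries. Each record takes $\mathrm{poly}(1/\epsilon)\log n$ bits, so there are $n^{\mathrm{poly}(1/\epsilon)}$ allowed histories. A *plan* gives advice to every node so that all histories are allowed.

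A plan determines the summary of each block $B$ as follows. If there is an explicit summary of $B$, use it (the lexicographically first, if there are several). Otherwise, start from the all-ones vector. Apply the corrections whose cells meet $B$ and have length at least $|B|$, in order of time stamp with ties broken lexicographically. Put the resulting $i$th coordinate on the token $(i,i,i)$, for $i\in B\cap[n]$.

All neighbors of $B$ lie in $B^+$, and they also lie in $C^+$ for each cell $C$ just used. Hence the following hold.

- **(A1)** The summary of $B$ depends only on the advice of nodes that contain all neighbors of $B$.
- **(A2)** The tokens chosen by a plan form an assignment.

By (A1), a history of a block determines the summaries of all its neighbors.

### 2.2 Step 2: The Linear Program

For a block $B$ of length $h$ and a nonnegative vector $y$ on tokens, let $y_B$ be the restriction of $y$ to slots in $B$. Define
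$$\hat f_B(Q)=\min\{h,\lfloor f_B(Q)+\delta h\rfloor\},\qquad \mathrm{ex}_B(y)=\max\Big\{0,\ \max_Q\big(y_B(Q)-\hat f_B(Q)\big)\Big\},$$
where $Q$ ranges over all tests.

Fix a linked pair $(I,J)$ of length $h$ and a threshold $t\in[0,1)$. Let $G_t$ be the bipartite graph that joins a token $a$ of $I$ to a token $b$ of $J$ when $c(a,b)>t$. Its neighborhoods are given by the tests
$$\Gamma_t(a)=\{b:c(a,b)>t\},\qquad\Gamma_t(b)=\{a:c(a,b)>t\}.$$

We choose a vertex cover $W_t$ of $G_t$. If the pair is short, $W_t$ consists of all tokens of $I$. Otherwise, consider the blocks of length $h$ between $I$ and $J$ that have gap at least 2 from both. Let $M$ be the leftmost of these that maximizes $f_M(\Omega)$. For $a$ in $I$ and $b$ in $J$, put
$$F_t(a)=\{p:d(a,p)>t/2\},\qquad F_t(b)=\{p:d(p,b)>t/2\},\qquad \hat P=\sum_{a\text{ in }I}f_I(a)\,f_M(F_t(a)).$$

- *Case 1:* $\hat P\ge\sqrt\delta\,h^2$. Then $W_t$ consists of all tokens of $I$.
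- *Case 2:* $\hat P<\sqrt\delta\,h^2$. Then $W_t$ consists of the tokens $a$ of $I$ or $J$ with $f_M(F_t(a))\ge f_M(\Omega)/2$.

The set in Case 2 is a cover, because $c(a,b)>t$ implies $F_t(a)\cup F_t(b)=\Omega$ by the triangle inequality. Define the *charge*
$$\phi_{I,J}(y)=\sum_{a\text{ in }I}y_a\int_0^1\mathbf 1[a\in W_t]\,\hat f_J(\Gamma_t(a))\,dt\;+\;h\cdot\mathrm{ex}_I(y).$$
Define $\phi_{J,I}$ symmetrically, using the same covers. The integrands are step functions with polynomially many pieces, so the coefficients are computable in polynomial time.

**Lemma 4.** *Let $y,y'$ be nonnegative vectors with total weight at most one on each slot. For arbitrary summaries,*
$$\sum_{a\text{ in }I,\ b\text{ in }J}y_ay'_b\,c(a,b)\le\phi_{I,J}(y)+\phi_{J,I}(y').$$

*Proof.* Give the edge $ab$ of $G_t$ weight $y_ay'_b$. The left side is the integral over $t$ of the total weight of $G_t$. The edges at a token $a\in W_t$ of $I$ weigh
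$$y_a\,y'_J(\Gamma_t(a))\le y_a\big(\hat f_J(\Gamma_t(a))+\mathrm{ex}_J(y')\big),$$
and the symmetric bound holds for tokens of $J$. Sum over the cover, use $y_I(\Omega),y'_J(\Omega)\le h$, and integrate. ∎

Let $\Phi_B$ be the sum of $\phi_{B,B'}$ over all blocks $B'$ linked with $B$, on either side, and let $\Phi=\sum_B\Phi_B$. We identify assignments with their indicator vectors.

The LP has a variable $\lambda_\omega\ge0$ for each allowed history $\omega$ of each node. Let $Y^\omega_a$ be the sum of $\lambda_{\omega'}$ over the leaf histories $\omega'$ that extend or equal $\omega$ and choose the token $a$.
$$\begin{aligned}\min\quad&\sum_{\text{blocks }B}\ \sum_{\omega\text{ of }B}\lambda_\omega\,\Phi_B(Y^\omega/\lambda_\omega)&&\text{(LP)}\\ \text{s.t.}\quad&\sum_{\omega\text{ of the root}}\lambda_\omega=1,\\ &\sum_{\omega'\text{ of }B'\text{ extending }\omega}\lambda_{\omega'}=\lambda_\omega&&\forall\text{ nodes }B,\ \text{children }B'\text{ of }B,\ \omega\text{ of }B.\end{aligned}$$
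Here $\Phi_B$ uses the summaries determined by $\omega$, and terms with $\lambda_\omega=0$ are zero. This is a linear program, since $\lambda_\omega\mathrm{ex}_B(Y^\omega/\lambda_\omega)$ is the least $e\ge0$ with $e\ge Y^\omega(Q)-\lambda_\omega\hat f_B(Q)$ for all tests $Q$. A plan with assignment $T$ gives a 0/1 solution of value $\Phi(T)$.

### 2.3 Step 3: Final Ordering

Draw the root's history according to $\lambda$. Whenever a node has history $\omega$, extend it independently to each child, choosing $\omega'$ with probability $\lambda_{\omega'}/\lambda_\omega$. This produces a plan.

**Lemma 5.** *The expected cost of the resulting assignment is at most the value of the LP solution.*

*Proof.* Each history $\omega$ occurs with probability $\lambda_\omega$. Fix a linked pair $(I,J)$ and condition on its histories $\omega,\omega'$. By (A1), they determine the same summaries for all blocks of length $|I|$ from $I$ to $J$. The tokens chosen in $I$ are independent of those chosen in $J$, and their marginals are $Y^\omega/\lambda_\omega$ and $Y^{\omega'}/\lambda_{\omega'}$. Apply Lemma 4, take expectations, and sum over linked pairs. ∎

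We need the cost and the number of outliers to be small simultaneously.

**Lemma 6.** *Suppose that some plan has an assignment $T$ with $x'$ empty slots. In time $m^{O(1)}n^{\mathrm{poly}(1/\epsilon)}$ we can compute a list of assignments that, with probability at least $1/2$, includes one with at most $(1+\epsilon)x'$ empty slots and cost at most $(1+O(\epsilon))\Phi(T)$.*

*Proof.* Let $\tau=\epsilon^4x'/8$. Call a node *heavy* if it contains more than $\tau$ empty slots of $T$. The minimal heavy nodes are disjoint, so there are at most $8/\epsilon^4$ of them. By enumeration, we may assume that we know $x'$, these nodes, and their histories in the plan. Set $\lambda_\omega=1$ for those histories. This fixes the history of every heavy node.

Call the maximal non-heavy nodes *pieces*. Add the linear constraints that the expected number of empty slots is at most $\tau$ in each piece and at most $x'$ overall. The plan remains feasible, so the LP optimum is at most $\Phi(T)$.

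The pieces are rounded independently. Redraw each piece until it has at most $\tau/\epsilon$ empty slots. By Markov's inequality a draw succeeds with probability at least $1-\epsilon$, so $O(\log(n/\epsilon))$ attempts per piece suffice with high probability. Redrawing increases the probability of any pair of tokens by a factor of at most $(1-\epsilon)^{-2}$. Thus the expected cost is at most $(1-\epsilon)^{-2}\Phi(T)$ by Lemma 5.

The number of empty slots still has mean at most $x'$, and its variance is now at most $(\tau/\epsilon)x'$. By Chebyshev's inequality, it exceeds $(1+\epsilon)x'$ with probability at most $\epsilon/8$. (If $x'=0$, it is always zero.) By Markov's inequality, the cost is at most $1+\epsilon$ times its mean with probability at least $\epsilon/2$. Both requirements therefore hold with probability at least $\epsilon/4$. Repeat the rounding $O(1/\epsilon)$ times. ∎

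### 2.4 Analysis: Accurate Summaries Give Tight Charges

A token $a\in Z$ is *dense* in an assignment $Z$ if every interval $X\subseteq[N]$ containing $i_a$ holds at least $8|X|/s$ tokens of $Z$. Let $\mathrm{core}(Z)$ be the set of dense tokens.

**Lemma 7.** *Let $Z$ be an assignment and $T\subseteq\mathrm{core}(Z)$, and fix a summary for every block. Call a block* faulty *if its summary is not accurate for $Z$ and one of its neighbors holds a token of $T$. Then*
$$\Phi(T)\le c(Z)+24s^4\sqrt\delta\,d(Z)+36s^2\sum_{B\text{ faulty}}|B|^2.$$

*Proof.* Consider a linked pair $(I,J)$ of length $h$. Its charge $\phi_{I,J}(T)+\phi_{J,I}(T)$ is always at most $4h^2$, and it is zero if $T$ has no token in $I\cup J$. If some block of length $h$ from $I$ to $J$, inclusive, is faulty, we assign the charge to that block. A block receives at most $(2s+2)^2\le9s^2$ charges, which accounts for the last term.

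In the remaining pairs, $T$ has a token in $I\cup J$ and all blocks from $I$ to $J$ are accurate. For each of these blocks and every test $Q$,
$$|Z_B\cap Q|\le\hat f_B(Q)\le|Z_B\cap Q|+2\delta h.\tag{4}$$
Hence the excess terms vanish. The charge is at most $\int_0^1\chi_t\,dt$, where
$$\chi_t=\sum_{a\in W_t\cap Z_I}\hat f_J(\Gamma_t(a))+\sum_{b\in W_t\cap Z_J}\hat f_I(\Gamma_t(b)).$$
Let $E_t$ be the number of edges of $G_t$ between $Z_I$ and $Z_J$, so that $\int_0^1E_t\,dt=c(Z_I,Z_J)$. For a short pair, $h=1$ and $\hat f$ is exact by (4) and integrality. Thus $\chi_t=E_t$.

Now let the gap be $D>s$. The slots from $I$ to $J$ form an interval of length at least $(D-1)h$ that contains a dense token. So the $D-3$ candidates for $M$ together hold at least
$$8(D-1)h/s-4h\ge4(D-1)h/s$$
tokens of $Z$. One candidate holds at least $4h/s$, and therefore $f_M(\Omega)\ge4h/s-\delta h$. By accuracy and $\delta\le1/(3s)$,
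$$f_M(F_t(a))\ge f_M(\Omega)/2\quad\Longrightarrow\quad|Z_M\cap F_t(a)|\ge h/s.\tag{5}$$

Put
$$P=\sum_{a\in Z_I}|Z_M\cap F_t(a)|,\qquad P'=\sum_{b\in Z_J}|Z_M\cap F_t(b)|.$$
Replacing $f_M$ by $Z_M$ in $\hat P$ changes it by at most $f_I(\Omega)\delta h\le2\delta h^2$. Then replacing $f_I$ by $Z_I$ changes it by at most $\delta h^2$, since $\{a:d(a,p)>t/2\}$ is a test for every $p$. So $|\hat P-P|\le3\delta h^2\le\sqrt\delta h^2/2$.

In Case 1 we have $P\ge\sqrt\delta h^2/2$, and (4) gives
$$\chi_t\le E_t+2\delta h^2\le E_t+4\sqrt\delta P.$$

In Case 2 we have $P\le2\sqrt\delta h^2$. By (5), the numbers $n_I=|W_t\cap Z_I|$ and $n_J=|W_t\cap Z_J|$ are at most $sP/h$ and $sP'/h$, respectively. At most $n_In_J$ edges are counted twice in $\chi_t$, so
$$\chi_t\le E_t+n_In_J+2\delta h(n_I+n_J)\le E_t+2s^2\sqrt\delta P'+2s\delta(P+P').$$

In both cases $\chi_t\le E_t+4s^2\sqrt\delta(P+P')$. Integrating over $t$ bounds the charge by
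$$c(Z_I,Z_J)+8s^2\sqrt\delta\,\big(d(Z_I,Z_M)+d(Z_M,Z_J)\big).$$

The first terms sum to at most $c(Z)$. A pair of tokens appears in a $d$-term only if the distance between their slots lies between $h$ and $2sh$, because $M$ has gap at least 2 from $I$ and $J$. This leaves at most $\log_2(2s)+1\le s$ values of $h$. For each value, the pair appears at most $2(s+1)\le3s$ times. Hence the $d$-terms sum to at most $3s^2d(Z)$. ∎

### 2.5 Analysis: A Good Plan Exists

From now on, let $Z=\mathrm{core}(Z^*)$, let $x$ be its number of empty slots, and let $\Delta=\sum_{a\in Z}|\ell_a-i_a|$. Accuracy always refers to this $Z$.

**Lemma 8.** *We have $x\le(1+\epsilon)x^*$ and $\Delta\le s\cdot\mathrm{OPT}$. Further, $\mathrm{core}(Z)$ has at most $(1+\epsilon)^2x^*$ empty slots.*

*Proof.* In any assignment, the tokens that are not dense are covered by intervals in which less than an $8/s$ fraction of the slots is filled. In such an interval, the number of filled slots is at most $16/s$ times the number of empty ones. A minimal subcover covers each slot at most twice. So taking the core multiplies the number of empty slots by at most $1+32/s=1+\epsilon$.

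Suppose that a dense token of $Z^*$ has slot $i_j$ and label $i_{j'}$, with $j\ne j'$. The interval between them holds $|j-j'|+1\le2|j-j'|$ tokens, so its length is at most $s|j-j'|/4$. The token's object takes part in at least $|j-j'|$ inversions between $\pi^*$ and $\rho$, as in the Diaconis–Graham inequality [7]. These inversion counts sum to at most $2\,\mathrm{OPT}$. ∎

The following observation controls both kinds of records. Let $S\subseteq[n]$ and $g\in[0,1]^n$, and let $U$ be a probe with $|U|\le h$. Then
$$\big|g(U)-|S\cap U|\big|>\gamma h\ \Longrightarrow\ \text{some step of rate }\gamma\text{ on }U\text{ reduces }\|g-\mathbf 1_S\|_2^2\text{ by at least }\gamma^2h.\tag{6}$$
Indeed, with the appropriate sign the change before truncation is at most $-2\gamma^2h+\gamma^2h$. Truncation does not increase the distance.

**Constructing the corrections.** Let $S$ be the set of filled slots of $Z$. Start with $g=\mathbf 1$ and process the cells by decreasing length. While some probe $U$ inside the current cell $C$ has $|g(U)-|S\cap U||>\theta|C|$, apply the step from (6) and record it as a correction with the next time stamp. Since $\|\mathbf 1-\mathbf 1_S\|_2^2=x$,
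$$\sum_{\text{corrections}}|C|\le x/\theta^2.\tag{7}$$
This construction does not depend on the shift $r$.

Let $g^h$ be the vector after all cells of length at least $h$ have been processed. A block of length $h$ meets at most two cells of that length. So $g^h$ errs by at most $2\theta h$ on every probe inside the block. The *default summary* of the block puts weight $g^h(i)$ on $(i,i,i)$.

Default summaries ignore the labels, so we must treat blocks in which many labels differ from their slots. Call a block $B$ of length $h$ *$\kappa$-rough* if more than $\theta h$ tokens of $Z_B$ satisfy $|\ell_a-i_a|>\kappa h$. For every shift,
$$\sum_{B\ \kappa\text{-rough}}|B|^2\le\frac1\theta\sum_{a\in Z}\ \sum_{h<|\ell_a-i_a|/\kappa}h\le\frac{2\Delta}{\kappa\theta},\tag{8}$$
where $h$ ranges over powers of two.

**Lemma 9.** *If $B$ is not $\theta$-rough, its default summary is accurate. If $B$ is not $\Lambda$-rough, it has an accurate explicit summary.*

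*Proof.* Let $h=|B|$, and fix a test $Q$ as in (3).

For the first claim, replace each label in $Z_B$ by its slot. This changes a token's membership in $Q$ only if $\mu$ separates the two. At most $\theta h$ tokens have $|\ell_a-i_a|>\theta h$, and at most $2\theta h$ of the others are close enough to $\mu$ to be affected. After the replacement, $Q$ corresponds to two disjoint probes inside $B$, on which $g^h$ errs by at most $4\theta h$ in total. The overall error is at most $7\theta h=\delta h$.

For the second claim, let $S_j$ be the set of slots of the tokens in $Z_B$ whose labels lie in the $j$th label interval. By (6), at most $(q/\theta)^2$ steps of rate $\theta/q$ lead from zero to a vector $g_j$ that is within $\theta h/q$ of $S_j$ on every probe inside $B$. There are three sources of error on $Q$.

- At most $\theta h$ tokens have labels outside all the intervals.
- Rounding labels down to the $\mu_j$ matters only in the interval that $\mu$ splits. Labels are distinct, so it affects at most $\lceil\theta h\rceil-1\le\theta h$ tokens.
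- The vectors $g_j$ contribute at most $\theta h$ in total.

The overall error is at most $3\theta h\le\delta h$. ∎

**Lemma 10.** *For some shift $r$, there is a plan whose assignment $T$ has at most $(1+O(\epsilon))x^*$ empty slots and satisfies $\Phi(T)\le(1+O(\epsilon))\mathrm{OPT}$.*

*Proof.* Call a cell or block $X$ *cut* if its home is longer than $\Lambda|X|$. Call a correction cut if its cell is cut.

*Choosing the shift.* Let $r$ be uniformly random. Since $|X^+|\le9s|X|$, a cell is cut with probability at most $9s/\Lambda$. The same bound holds for a block of length $h$ after conditioning on $r\bmod h$, which determines these blocks and their roughness. By (7), (8) and Markov's inequality, some $r$ satisfies both
$$\sum_{\text{cut corrections}}|C^+|\le\frac{243s^2x}{\Lambda\theta^2}\qquad\text{and}\qquad\sum_{B\text{ cut, }\theta\text{-rough}}|B|^2\le\frac{54s\Delta}{\Lambda\theta^2}.\tag{9}$$
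Fix this $r$.

*Storing corrections.* An uncut correction is *deep* if its home is contained in the homes of more than $\Lambda^2$ uncut corrections, counting itself. Store every correction that is neither cut nor deep. A root-to-leaf path then carries at most $\Lambda^2$ corrections, because the lowest home on it is contained in all the others.

By (7), the homes of the uncut corrections have total length at most $\Lambda x/\theta^2$. Each point in the home of a deep correction is covered more than $\Lambda^2$ times. So the union of the homes of deep corrections has size at most $x/(\Lambda\theta^2)$.

Obtain $T$ from $\mathrm{core}(Z)$ by removing all tokens whose slots lie in $C^+$ for a correction that was not stored. By (9) and the choice of $\Lambda$, this removes $O(\epsilon)x$ tokens. Lemma 8 now gives the bound on empty slots. The leaves of the plan choose the tokens of $T$.

*Storing explicit summaries.* A block $B$ is *shadowed* if it lies in the home of an uncut $\theta$-rough block $B'$ with $|B'|\ge\Lambda^2|B|$. Store an accurate explicit summary for every $\theta$-rough block that is not $\Lambda$-rough, cut or shadowed.

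Among the summaries stored on a root-to-leaf path, take one whose home $X$ is largest, and let $B'$ be its block. Each of the others belongs to an unshadowed block inside $X$, which has length greater than $|B'|/\Lambda^2\ge|X|/\Lambda^3$. Fewer than $2\Lambda^3$ nodes inside $X$ are that long. Thus all histories are allowed.

The blocks of length $h$ shadowed by a given $B'$ contribute at most $\Lambda|B'|h$ to $\sum|B|^2$. Summing over $h\le|B'|/\Lambda^2$ and using (8), we get
$$\sum_{B\text{ shadowed}}|B|^2\le\frac2\Lambda\sum_{B'\ \theta\text{-rough}}|B'|^2\le\frac{4\Delta}{\Lambda\theta^2}.\tag{10}$$

*Bounding the charge.* Suppose that a neighbor of $B$ holds a token of $T$. Then every correction whose cell $C$ meets $B$ and has $|C|\ge|B|$ was stored, since otherwise that token would have been removed. Steps act on each coordinate separately. Hence the plan gives $B$ either an accurate explicit summary or its default summary.

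By Lemma 9, every faulty block is therefore $\theta$-rough and also $\Lambda$-rough, cut or shadowed. By (8), (9), (10) and Lemma 8,
$$\sum_{B\text{ faulty}}|B|^2\le\frac{60s\Delta}{\Lambda\theta^2}\le\frac{60s^2}{\Lambda\theta^2}\,\mathrm{OPT}\le\frac{60\epsilon}{s^2}\,\mathrm{OPT}.$$
Since $Z\subseteq Z^*$, Lemma 7 and (2) yield
$$\Phi(T)\le\mathrm{OPT}+72s^4\sqrt\delta\,\mathrm{OPT}+O(\epsilon)\mathrm{OPT}=(1+O(\epsilon))\mathrm{OPT}.\qquad∎$$

*Proof of Theorem 1.* Run the algorithm of Lemma 6 for every reference ranking and every shift. By Lemma 10, with probability at least $1/2$ some listed assignment is $(1+O(\epsilon),1+O(\epsilon))$-approximate. Return the cheapest one that meets the corresponding bound on outliers. ∎

## 3 When the Outlier Budget Is Strict

### 3.1 A Quasi-Polynomial Time Approximation Scheme

*Proof of Theorem 2(a).* Take $N=k$, $s=16$ and $\delta=(\epsilon/(72s^4))^2$. Use a complete binary tree with $O(k)$ leaves containing $[k]$. Slots may now hold any object. Define $Z^*$ as before, placing the objects of $S^*$ in increasing order in the slots $1,\dots,k$. Then (2) still holds, and every token of $Z^*$ is dense. Only the advice changes.

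First, each node receives a possibly empty interval of objects, with the root receiving $V$. The advice of an internal node splits its interval into a left and a right part for its children. A leaf in $[k]$ must choose a token for its slot whose object lies in its interval. This gives (A2), and every plan fills all $k$ slots.

Second, the summary of each block $B$ is stored at the smallest node containing all neighbors of $B$, which gives (A1). The summary is a multiset of $O(\delta^{-2}\log n)$ tokens with equal weights that sum to $|B\cap[k]|$. Independent uniform samples from $Z^*_B$ form an accurate summary with positive probability, by Hoeffding's inequality and a union bound over the tests. So some plan has assignment $Z^*$ and no faulty blocks.

A node stores the summary of $B$ only if it equals $B$ or the neighbors of $B$ meet both of its children. Thus it stores $O(s)$ summaries of each length. A history has $O(\log^2n)$ summaries, and hence $O(\epsilon^{-4}\log^4n)$ bits.

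By Lemma 7 with $T=Z=Z^*$, the LP has value at most $(1+\epsilon)\mathrm{OPT}$. By Lemma 5 and Markov's inequality, the best of $O(1/\epsilon)$ roundings costs at most $(1+\epsilon)^2\mathrm{OPT}$ with probability at least $1/2$. ∎

### 3.2 Trading Running Time for Accuracy

*Proof of Theorem 2(b).* We choose objects $v_1<\dots<v_k$ and output them in this order. For every power $h\le k$ of $R$, including $h=1$, cut $[k]$ into consecutive *runs* of length $h$, the last possibly shorter. We also choose one *pivot* position in every full run. Two runs are *near* if their indices differ by 2 or 3.

For positions $i<j$, let $\psi_h(i,j)=(4Rh)^e$ if they lie in near runs of level $h$ and exactly $e\ge1$ of them are pivots of that level. Otherwise let $\psi_h(i,j)=0$. Define
$$\Psi=\sum_{0<j-i\le3}w(v_i,v_j)+\sum_h\sum_{i<j}\psi_h(i,j)\,w(v_i,v_j).$$

*The cost is at most $\Psi$.* For $j-i\ge4$, take the largest $h$ at which the run indices of $i$ and $j$ differ by at least 4. Then $j-i<4Rh$. Write the index difference as a sum of at least two terms from $\{2,3\}$. This gives an increasing path from $i$ to $j$ through pivots, whose edges join near runs. By (1), $w(v_i,v_j)$ is at most the weight of this path.

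At level $h$, an edge with exactly one pivot end has $i$ or $j$ as its other end, so it serves at most $4Rh$ pairs. An edge with two pivot ends serves at most $(4Rh)^2$ pairs. These are the coefficients in $\Psi$.

*The minimum of $\Psi$ is at most $82R^2\,\mathrm{OPT}$.* Use the objects of $S^*$, and choose the pivots independently and uniformly. Then $\mathbb E\,\psi_h(i,j)\le8R+16R^2\le20R^2$. The coefficient is zero unless $h<j-i<4h$, which holds for at most two levels. Hence $\mathbb E\,\Psi\le(1+40R^2)\cdot2\,\mathrm{OPT}\le82R^2\,\mathrm{OPT}$.

*Minimizing $\Psi$.* Scan the positions from left to right by dynamic programming. A state stores the last three objects. For each level, it also stores the positions and objects of the pivots in the seven runs centered at the current position. A pivot is guessed when its run enters this window, and its object is checked when the scan reaches it. Every term of $\Psi$ can be evaluated when the scan is at one of its two ends. A state consists of $O(1+\log n/\log R)$ numbers in $[n]$, which gives the running time. ∎

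## 4 Hardness with a Strict Budget

By the sparsification lemma [14], ETH implies that for some $c_1>0$, 3SAT with $L$ clauses cannot be solved in time $2^{c_1L}$. We reduce from such a formula, using integer parameters $2\le q\le L$ and $R\ge2$.

**Objects.** Split the clauses into $q$ parts of at most $\lceil L/q\rceil$ clauses each. For each truth assignment to the variables of part $i$ that satisfies this part, create a *bundle* of $R^i$ objects. These bundles form *group* $i$. If a group is empty, the formula is unsatisfiable and we stop. Two bundles are *consistent* if their truth assignments agree on shared variables. Set $k=\sum_{i=1}^qR^i$ and $x^*=n-k$.

**Rankings.** Every ranking keeps each bundle contiguous and in a fixed internal order. The *base ranking* lists the groups in increasing order, with the bundles of each group in some fixed order. Let $W=R^{2q}$. The input consists of:

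1. $W$ copies of the base ranking.
2. $W$ copies of the ranking obtained from it by reversing the order of the bundles within every group.
3. For all $i<j$ and each bundle $A$ of group $i$, $W/R^{i+j}$ copies of a ranking $\sigma_{A,j}$. To obtain it from the base ranking, remove $A$ and replace group $j$ by its bundles inconsistent with $A$, then $A$, then its bundles consistent with $A$.

Each group has at most $8^{\lceil L/q\rceil}$ bundles, so
$$n\le2\cdot8^{\lceil L/q\rceil}R^q,\qquad m\le\big(2+q^28^{\lceil L/q\rceil}\big)R^{2q}.\tag{11}$$
The construction takes time polynomial in $L$ and these bounds.

**Lemma 11.** *If the formula is satisfiable, then $m\cdot\mathrm{OPT}<q^2W/R$. Otherwise, $m\cdot\mathrm{OPT}\ge W$.*

*Proof.* Given a satisfying assignment, keep the $q$ corresponding bundles in base order. The only rankings that disagree with this ordering are the $\sigma_{A,j}$ for which $A$ is kept. If $A$ is in group $i$, then $\sigma_{A,j}$ moves it past only the kept bundles of groups $i+1,\dots,j-1$. This creates at most $R^{i+j}/(R-1)$ inversions. The total over all copies is at most $\binom q2W/(R-1)<q^2W/R$.

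Conversely, suppose that an ordering of $k$ objects has total distance less than $W$. It must agree with both of the first two rankings. So it follows the base order and meets at most one bundle in each group. Since it has $k$ objects, it contains exactly one whole bundle from each group.

If its bundles $A$ and $A'$ from groups $i<j$ were inconsistent, each copy of $\sigma_{A,j}$ would contribute at least $R^{i+j}$, for a total of at least $W$. Hence the chosen bundles are pairwise consistent, and the formula is satisfiable. ∎

*Proof of Theorem 3.* By Lemma 11, any $(1,\beta)$-approximation with $\beta\le R/q^2$ decides satisfiability.

For (a), take $R=L^2$ and $q=\lceil\sqrt{L/\log L}\,\rceil$. By (11), $\log(n+m)=O(\sqrt{L\log L})$. For large $L$, we have $R/q^2\ge L>\log n$. The assumed algorithm would decide the formula in time $2^{O(c_0L)}$, which contradicts ETH if $c_0$ is small enough.

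For (b), take $q=\lfloor1/(12\nu)\rfloor$ and $R=2^{\lceil L/q^2\rceil}$. For large $L$, (11) gives $\log_2(n+m)\le6L/q$. Hence $n^\nu\le2^{L/(2q^2)}\le R/q^2$. The construction and the assumed algorithm together take time $2^{O((\nu+c_0)L)}$. This contradicts ETH when $c_0$ and $\nu$ are small enough. ∎

## 5 Conclusions

For complete input rankings, outliers can be handled in polynomial time with an arbitrarily small loss in both criteria. Under ETH, insisting on the exact budget rules out any $n^{o(1)}$ ratio in polynomial time, although a quasi-polynomial time approximation scheme exists.

Several questions remain. First, can the running time in Theorem 1 be improved to $f(\epsilon)\,\mathrm{poly}(n,m)$, or can the algorithm be made massively parallel? Second, for a $(1,1+\epsilon)$-approximation, the exponent of the running time lies between roughly $\log n$ and $\log^3n$, and it would be good to close this gap. Finally, our reduction uses many rankings. A PTAS with a strict budget may still exist when $m$ is constant.
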